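\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cov}{\operatorname{cov}}

\title{How Much Canonical Correlation Can Spatial Signs Destroy or Create?\\ Sharp Bounds for Elliptical Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial-sign canonical correlation analysis (CCA) replaces the scatter matrix of an elliptical distribution by its spatial-sign covariance matrix. We ask how far this can move the canonical correlations. For every dimension and every scatter matrix, their total absolute change is less than two and their total increase is less than one. Both constants are sharp. On Fisher's scale the new correlations are weakly majorized by the old ones, so the criteria of Roy, Wilks and Lawley--Hotelling never increase. A zero canonical correlation can nevertheless become arbitrarily close to one. A linear change of coordinates within the two blocks can make all the new correlations arbitrarily small if and only if the cross-covariance has rank at most two. As the effective rank grows, the sharp bound on the total change falls to $2/(3\sqrt3)$, and we determine the exact worst-case order of the spurious correlations. No moment condition or bound on the condition number is needed.

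\medskip
{\it Keywords}: Canonical correlation analysis, Elliptical symmetric distributions, Majorization, Spatial-sign
\end{abstract}

\section{Introduction}

Canonical correlation analysis (Hotelling, 1936) summarizes the linear dependence between two random vectors by a decreasing sequence of correlations. Under an elliptical model, this sequence can be recovered from any affine equivariant scatter matrix (Taskinen et al., 2006). Such matrices are of little help when variables outnumber observations.

The spatial-sign covariance matrix $S$ (Visuri et al., 2000) can be estimated in any dimension and needs no moments. Qian, Liu and Feng (2025) built a sparse CCA method on it, called SSCCA. Their theory assumes that the scatter matrix $\Sigma$ has bounded eigenvalues, and treats the difference between $pS$ and $\Sigma$ as an entrywise error of order $p^{-1/2}$. Feng (2026, Section 6.9) takes sign-based canonical directions as the target of estimation. In either approach one would like to know what the canonical correlations of $S$ say about those of $\Sigma$.

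Existing comparisons of $S$ and $\Sigma$ are of two kinds. The exact ones concern eigenvalues. In dimension two, $S$ is proportional to $\Sigma^{1/2}$ (D\"urre et al., 2015). In general, D\"urre et al.\ (2016) give an integral formula for the eigenvalues of $S$ and show that their ratios are closer to one than those of $\Sigma$. The asymptotic comparisons assume a bounded spectrum and $\tr\Sigma=p$. They give an expansion of $pS-\Sigma$ to order $p^{-1}$ (Li et al., 2022) and the bound $\|pS-\Sigma\|_F^2=O(p^{-1})$ (Elmerraji et al., 2026). These results do not cover data with dominant factors, and their constants depend on the eigenvalue bounds. The canonical correlations of $S$ do not seem to have been compared with those of a general $\Sigma$.

In this article we make that comparison, with sharp universal constants. Spatial signs can destroy two canonical correlations and can create one, and in total they can do no more. The main tools are a representation of $S^{-1}$ as a ridge perturbation of $\Sigma^{-1}$ and an $\ell_1$ perturbation inequality for canonical correlations. The latter belongs to the line of Eaton (1976) and Drury (2002), who bound canonical correlations by eigenvalues, and of D\"umbgen (1998), who bounds the change in a single canonical correlation.

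Section 2 states the results. Section 3 gives closed-form examples that establish their sharpness, and Section 4 concludes. The proofs are collected in the Appendix.

\section{Spatial-sign canonical correlations}

Let $X=(X_1^\top,X_2^\top)^\top$ have blocks of dimensions $p_1,p_2\ge2$, and put $p=p_1+p_2$ and $m=\min(p_1,p_2)$. Suppose that
\[
X=\mu+R\,\Sigma^{1/2}u,
\]
where $\Sigma$ is positive definite, $u$ is uniform on the unit sphere, and $R>0$ is independent of $u$. The spatial-sign covariance matrix is
\[
S=E\,\frac{(X-\mu)(X-\mu)^\top}{\|X-\mu\|^2}.
\]
It does not depend on the law of $R$, so we may take $X\sim N(0,\Sigma)$. It is also the population value of the spatial Kendall's tau matrix (D\"urre et al., 2016), to which our results therefore apply.

For a positive definite matrix $A$ with blocks $A_1,A_{12},A_2$, let $\rho_1(A)\ge\dots\ge\rho_m(A)$ be the singular values of $A_1^{-1/2}A_{12}A_2^{-1/2}$. Define
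\[
z_k(A)=\operatorname{artanh}\rho_k(A),\qquad
\theta_k(A)=\frac{\rho_k^2(A)}{1-\rho_k^2(A)}=\sinh^2z_k(A).
\]
We write $\rho_k,z_k,\theta_k$ for the values at $\Sigma$, and $\tilde\rho_k,\tilde z_k,\tilde\theta_k$ for the values at $S$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, and $r=\tr\Sigma/\lambda_1$ is its effective rank.

We begin with a representation of $S$. Let $T>0$ be a random variable with density proportional to $\phi(t)=\det(I+t\Sigma)^{-1/2}$, and set
\[
a_i=\frac1{1+T\lambda_i},\qquad \bar a_i=Ea_i,\qquad d_i=1-\bar a_i,\qquad \kappa_i=\frac{E(Ta_i)}{\bar a_i}.
\]

\begin{lemma}\label{rep}
$S$ is a positive multiple of $\Phi=E(\Sigma^{-1}+TI)^{-1}$. In an eigenbasis of $\Sigma$,
\[
\Phi=\diag\{\lambda_i(1-d_i)\},\qquad \Phi^{-1}=\Sigma^{-1}+\diag(\kappa_i).
\]
Moreover $1>d_1\ge\dots\ge d_p>0$, $\ 0<\kappa_1\le\dots\le\kappa_p$, and $\sum_id_i=2$.
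\end{lemma}

The first assertion restates Proposition 3 of D\"urre et al.\ (2016). The identity $\sum_i d_i=2$ has the same origin as the factor $p-2$ in James--Stein estimation. It says that the relative shrinkage of $\Sigma$ adds up to two, whatever $\Sigma$ is. Our main theorem transfers this to canonical correlations.

\begin{theorem}\label{total}
For every positive definite $\Sigma$,
\[
\sum_{k=1}^m|\tilde\rho_k-\rho_k|<2
\qquad\text{and}\qquad
\sum_{k=1}^m(\tilde\rho_k-\rho_k)_+<1 .
\]
For every $p_1,p_2\ge2$, neither constant can be lowered. When $p_1=p_2$, they cannot be lowered even if $\Sigma$ is required to have unit diagonal.
\end{theorem}

Standardizing the variables therefore does not remove the worst cases. Although an individual correlation can increase, the next theorem shows that on Fisher's scale any increase is offset by decreases in the correlations above it.

\begin{theorem}\label{major}
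For every positive definite $\Sigma$ and every $j\le m$,
\[
\sum_{k=1}^j\tilde z_k\le\sum_{k=1}^j z_k .
\]
\end{theorem}

It follows that $\sum_k g(\tilde z_k)\le\sum_kg(z_k)$ for every increasing convex $g$. Hence spatial signs never increase Roy's criterion $\rho_1$, Wilks' criterion $-\sum_k\log(1-\rho_k^2)$, or the Lawley--Hotelling trace $\sum_k\theta_k$. Pillai's trace $\sum_k\rho_k^2$ is different: in Example 2 it rises from almost one to almost two.

Theorem \ref{total} is additive, so it does not rule out the complete loss of many weak correlations. The following multiplicative bounds do.

\begin{theorem}\label{lower}
\begin{itemize}
\item[(i)] For every positive definite $\Sigma$ and $3\le j\le m$,
\[
\tilde\theta_1^{1/2}\ge\frac{j^2-8}{j(j+2)}\,\theta_j^{1/2}.
\]
\item[(ii)] The infimum, over invertible $B_1$ and $B_2$, of the leading spatial-sign canonical correlation of $(B_1X_1,B_2X_2)$ is zero if and only if $\operatorname{rank}\Sigma_{12}\le2$.
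\item[(iii)] If $r\ge5$ and $\theta_j>0$, then
\[
\tilde\theta_1\ge\frac{j-2}{\theta_1^{-1}+\dots+\theta_j^{-1}} .
\]
For each $j\ge5$, the numerator $j-2$ cannot be increased.
\end{itemize}
\end{theorem}

We next consider large effective rank. In this regime the spatial sign acts like a fixed ridge on the precision matrix. Define
\[
\rho_k^\circ=\rho_k\Bigl(\Sigma^{-1}+\frac2{\tr\Sigma}I\Bigr).
\]

\begin{theorem}\label{high}
Suppose $r>4$. Then $|\tilde\rho_k-\rho_k|\le1/(r-1)$ and $\rho_k^\circ\le\rho_k$ for all $k$, and
\[
\sum_k(\rho_k-\rho_k^\circ)\le\frac2{3\sqrt3},\qquad
\sum_k|\tilde\rho_k-\rho_k^\circ|\le\frac4{r-4},\qquad
\max_k|\tilde\rho_k-\rho_k^\circ|\le\frac6{r(r-4)} .
\]
Consequently,
\[
\sum_k|\tilde\rho_k-\rho_k|\le\frac2{3\sqrt3}+\frac4{r-4},\qquad
\sum_k(\tilde\rho_k-\rho_k)_+\le\frac4{r-4},\qquad
\max_k(\tilde\rho_k-\rho_k)\le\frac6{r(r-4)} .
\]
As $r\to\infty$, the constant $2/(3\sqrt3)$ in the first of these three bounds is best possible, and so are the orders $r^{-1}$ and $r^{-2}$ in the other two.
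\end{theorem}

The proof also shows that, for any nonzero weights $w_1,w_2$, the absolute correlations of $w_1^\top X_1$ and $w_2^\top X_2$ computed from $S$ and from $\Sigma$ differ by at most $1/(r-1)$. Maximizing the absolute sign correlation over any class of sparse weights thus loses at most $2/(r-1)$ in true correlation. The corresponding term in Theorem 1 of Qian, Liu and Feng (2025) is of order $\tau_1^2p^{-1/2}$, where $\tau_1$ bounds the $\ell_1$ norms of the weights. Under their eigenvalue condition $r$ is of order $p$.

Spurious correlations are small when $r$ is large, but they are usually present. We can count them exactly in the single-pair model.

\begin{theorem}\label{rank}
Suppose $\Sigma_{12}=\alpha\beta^\top\ne0$. Let $n_1$ and $n_2$ be the dimensions of $\operatorname{span}\{\Sigma_1^k\alpha:k\ge0\}$ and $\operatorname{span}\{\Sigma_2^k\beta:k\ge0\}$. Then exactly $\min(n_1,n_2)$ of the $\tilde\rho_k$ are nonzero.
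\end{theorem}

For generic $\Sigma_1$ and $\Sigma_2$, a cross-covariance of rank one is therefore turned into one of full rank. In fixed dimension, a consistent test of $\operatorname{rank}S_{12}=1$ then rejects with probability tending to one, although $\operatorname{rank}\Sigma_{12}=1$.

\section{Examples}

The extreme cases in Theorem \ref{total} arise when two coordinates dominate the others.

\begin{lemma}\label{limit}
Let $(Y,F)$ be a nondegenerate centered Gaussian vector with $Y\in\mathbb R^2$, and let $S_\epsilon$ be the spatial-sign covariance matrix of $(Y,\epsilon F)$. There are positive diagonal matrices $\Delta_\epsilon$ such that, as $\epsilon\to0$,
\[
\Delta_\epsilon S_\epsilon\Delta_\epsilon\to\diag\{S_Y,\cov(F\mid Y)\},
\]
where $S_Y$ is the spatial-sign covariance matrix of $Y$. Hence the canonical correlations of $S_\epsilon$ converge to those of the limit, for any division of the coordinates into two blocks.
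\end{lemma}

Below, $\xi$ and $\eta$ are the two blocks in canonical coordinates. They are standard normal vectors with $\cov(\xi_k,\eta_l)=\rho_k1\{k=l\}$.

\begin{example}[Two correlations destroyed]
Suppose $\rho_k=0$ for $k\ge3$. Keep $Y=(\xi_1,\eta_2)$ and multiply every other coordinate by $\epsilon$. Then $S_Y=I/2$, and the other coordinates are independent given $Y$. By Lemma \ref{limit}, every $\tilde\rho_k$ tends to zero. The total change tends to $\rho_1+\rho_2$, which can be arbitrarily close to two.
\end{example}

\begin{example}[One correlation created]
Let $F_1,F_2$ be standard normal with correlation $\varrho\in(0,1)$. Put $Y_g=bF_g+(1-b^2)^{1/2}e_g$, where $0<b<1$ and $e_1,e_2$ are independent standard normal errors. Let $X_g=(Y_g,\epsilon F_g)$, padded with independent coordinates of variance $\epsilon^2$ if $p_g>2$. Then $\rho_1=\varrho$ and $\rho_2=0$.

The correlation of $Y_1$ and $Y_2$ is $b^2\varrho$, and $S_Y$ is proportional to $\cov(Y)^{1/2}$ (D\"urre et al., 2015). By Lemma \ref{limit}, the two leading sign correlations converge, in some order, to
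\[
\frac{b^2\varrho}{1+(1-b^4\varrho^2)^{1/2}}
\qquad\text{and}\qquad
\operatorname{cor}(F_1,F_2\mid Y)=\frac{\varrho(1-b^2)}{1-b^2\varrho^2}.
\]
For $\varrho=0.999$ and $b^2=0.98$, the true correlations $(0.999,0)$ become $(0.910,0.813)$ in the limit. Letting $\varrho\to1$ and then $b\to1$ sends both limits to one. So $\tilde\rho_2-\rho_2$ can be arbitrarily close to one.
\end{example}

\begin{example}[Equal correlations]
Let $p_1=p_2=m\ge5$, and let every $\rho_k$ equal $\rho\in(0,1)$.

(a) For $X=(\xi,\epsilon\eta)$ we have $r>m$. As $\epsilon\to0$, the sign correlations converge to the canonical correlations of $E\{(\xi,\eta)(\xi,\eta)^\top/\|\xi\|^2\}$. Since $E\|\xi\|^{-2}=1/(m-2)$, the blocks of this matrix are $I$ times
\[
\frac1m,\qquad \frac\rho m,\qquad \frac{\rho^2}m+\frac{1-\rho^2}{m-2}.
\]
Hence $\tilde\theta_1\to(1-2/m)\theta_1$, which is equality in Theorem \ref{lower}(iii) with $j=m$.

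(b) For $X=(\xi,\eta)$ we have $r=2m/(1+\rho)$ and $\rho_k^\circ=\rho/\{1+(1-\rho^2)/m\}$. By Theorem \ref{high}, $\sum_k|\tilde\rho_k-\rho_k|\to\rho(1-\rho^2)$ as $m\to\infty$. At $\rho=1/\sqrt3$ this limit is $2/(3\sqrt3)$.
\end{example}

\begin{example}[A simulation design for SSCCA]
Model I of Qian, Liu and Feng (2025) has one nonzero canonical correlation, equal to $0.9$. For $p=400$, each $\Sigma_g$ consists of autoregressive blocks of size $40$ with parameter $0.8$, and the canonical weight $w_g$ is supported on coordinates $1,6,11$. The inverse of such a block is tridiagonal. So $\Sigma_g^{-k}w_g$ has its last nonzero entry in position $11+k$ for $0\le k\le29$, and $n_g\ge30$.

By Theorem \ref{rank}, $S$ has at least $30$ nonzero canonical correlations. Since $\lambda_1\le1.9\times9$, we have $r>23$, and Theorem \ref{high} shows that all but the first are below $0.014$.
\end{example}

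\section{Conclusion}

The total effect of the spatial sign on the canonical correlations is bounded by a constant that depends on neither the dimension nor the scatter matrix. With two dominant directions, the whole effect can fall on one or two correlations and change the conclusion of the analysis. With large effective rank $r$, each correlation moves by at most $1/(r-1)$, and spurious correlations are at most of order $r^{-2}$.

These results describe the population target of sign-based CCA, and sampling error must be added to them. One question remains open. We expect Theorem \ref{lower}(iii) to hold without the condition $r\ge5$, but for smaller $r$ we have proved only the weaker bound in part (i).

\section{Appendix}

Let $J=\diag(I_{p_1},-I_{p_2})$. A block-diagonal congruence reduces any positive definite $A$ to a direct sum of an identity matrix and $2\times2$ correlation matrices with off-diagonal entries $\rho_k(A)$. This gives the standard fact
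\begin{equation}\label{pencil}
A^{-1}JAJ\ \text{ has eigenvalues }\ e^{\pm2z_k(A)},\ k\le m,\ \text{ and }p-2m\text{ ones}.
\end{equation}
The matrices $AJA^{-1}J$ and $A^{-1}JAJ$ are similar, so $\rho_k(A^{-1})=\rho_k(A)$ (cf.\ Jewell and Bloomfield, 1983).

Adding $tI$ to $A$, with $t\ge0$, multiplies $A_1^{-1/2}A_{12}A_2^{-1/2}$ on both sides by contractions. Therefore
\begin{equation}\label{ridge}
\rho_k(\Sigma^{-1}+tI)\le\rho_k\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{pert}
Let $A$ and $B$ be positive definite, with any block sizes, and let $c_1,\dots,c_p$ be the eigenvalues of $A^{-1}B$. Then
\[
\sum_k|\rho_k(A)-\rho_k(B)|\le\sum_i\frac{|c_i-1|}{c_i+1},
\qquad
\max_k|\rho_k(A)-\rho_k(B)|\le\tanh\Bigl(\frac12\log\frac{c_{\max}}{c_{\min}}\Bigr).
\]
\end{lemma}

\begin{proof}
The second bound is of the type given by D\"umbgen (1998). Since $c_{\min}A\preceq B\preceq c_{\max}A$, the minimax principle and \eqref{pencil} give $|z_k(A)-z_k(B)|\le\frac12\log(c_{\max}/c_{\min})$. Now use $|\tanh x-\tanh y|\le\tanh|x-y|$ for $x,y\ge0$.

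For the first bound, write $A=WW^\top$ and $B=W\diag(c_i)W^\top$, and change the diagonal entries one at a time. By the triangle inequality and symmetry, it suffices to treat $B=A+ww^\top$ with $\det B/\det A=c>1$.

Pass from $A^{-1}JAJ$ to $A^{-1}JBJ$, and then to $B^{-1}JBJ$. In the first step no ordered eigenvalue decreases, and their product is multiplied by $c$. In the second step none increases, and their product is divided by $c$. The ordered log-eigenvalues thus move by at most $2\log c$ in $\ell_1$. By \eqref{pencil},
\[
\sum_k|z_k(A)-z_k(B)|\le\tfrac12\log c .
\]

For $x>0$ let $N_A(x)=\#\{k:z_k(A)>x\}$. By \eqref{pencil}, this is the number of positive eigenvalues of $JAJ-e^{2x}A$. Replacing $A$ by $B$ adds $Jww^\top J-e^{2x}ww^\top$, which has at most one positive and at most one negative eigenvalue. Hence $h=|N_A-N_B|$ satisfies $h\le1$.

Both sequences $z_k$ are ordered, so $\int_0^\infty h=\sum_k|z_k(A)-z_k(B)|\le\frac12\log c$. As $\operatorname{sech}^2$ is decreasing on $(0,\infty)$,
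\[
\sum_k|\rho_k(A)-\rho_k(B)|=\int_0^\infty h(x)\operatorname{sech}^2x\,dx
\le\tanh\bigl(\tfrac12\log c\bigr)=\frac{c-1}{c+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
For $X\sim N(0,\Sigma)$ we have
\[
\|X\|^{-2}=\frac12\int_0^\infty e^{-t\|X\|^2/2}dt,\qquad
E\bigl(XX^\top e^{-t\|X\|^2/2}\bigr)=\phi(t)(\Sigma^{-1}+tI)^{-1}.
\]
So $S$ is proportional to $\Phi$, whose eigenvalues are $\lambda_i\bar a_i$. The identity $d_i=\lambda_iE(Ta_i)$ gives $1/\bar a_i=1+\kappa_i\lambda_i$, which is the formula for $\Phi^{-1}$.

The ordering of the $d_i$ is clear. The number $\kappa_i$ is the mean of $T$ after reweighting its law by $a_i$. For $i<l$ the ratio $a_i/a_l$ is nonincreasing in $T$, so $\kappa_i\le\kappa_l$.

Put $g_i=1-a_i$. Then $T\phi'(T)/\phi(T)=-\frac12\sum_lg_l$. Integrating the derivative of $t\psi(t)\phi(t)$ gives
\begin{equation}\label{parts}
E\{\psi(T)+T\psi'(T)\}=\tfrac12E\Bigl\{\psi(T)\sum_lg_l\Bigr\},
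\end{equation}
provided that $t\psi\phi\to0$ at infinity and the expectations are finite. Since $\phi(t)=O(t^{-p/2})$ and $p\ge4$, we may take $\psi=1$. This gives $\sum_ld_l=2$.
\end{proof}

\begin{lemma}\label{mom}
Let $v_i=\operatorname{var}(a_i)/\bar a_i^2$.
\begin{itemize}
\item[(a)] If $2<\nu\le\max(i,r)$, then $d_i\le2/\nu$ and $v_i\le4/(\nu^2-4)$.
\item[(b)] If $r\ge5$, then $v_i/(1-v_i)\le d_i$ for all $i$.
\item[(c)] If $r>4$ and $t_0=2/\tr\Sigma$, then $t_0r/(r+2)\le\kappa_i\le t_0r/(r-4)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\sum_lg_l\ge ig_i$, and also
\begin{equation}\label{gsum}
\sum_lg_l\ge\frac{T\tr\Sigma}{1+T\lambda_1}=rg_1\ge rg_i .
\end{equation}
So $\sum_lg_l\ge\nu g_i$. Taking expectations gives $d_i\le2/\nu$. Taking $\psi(T)=g_i$ in \eqref{parts} gives $2d_i-Eg_i^2\ge\frac\nu2Eg_i^2$. With $q=4/(\nu+2)$, it follows that
\begin{equation}\label{vbound}
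v_i\le\frac{d_i(q-d_i)}{(1-d_i)^2}.
\end{equation}
Over $d_i\in(0,1)$, the right side is largest at $d_i=2/\nu$, where it equals $4/(\nu^2-4)$.

(b) Take $\nu=5$, so that $q=4/7$ and $v_i<1$. The inequality $(4/7-d)(1+d)\le(1-d)^2$ is equivalent to $14d^2-11d+3\ge0$, which always holds. Thus \eqref{vbound} gives $v_i(1+d_i)\le d_i$.

(c) Take $\psi(T)=a_1$ in \eqref{parts} and use $g_l\le T\lambda_l$. Then
\[
\bar a_1=E(a_1g_1)+\tfrac12E\Bigl(a_1\sum_lg_l\Bigr)\le\bigl(\lambda_1+\tfrac12\tr\Sigma\bigr)E(Ta_1).
\]
This is the lower bound for $\kappa_1$, and hence for every $\kappa_i$.

Since $r>4$ forces $p\ge5$, we may also take $\psi(t)=1+t\lambda_1$. With \eqref{gsum} this gives $1+2\lambda_1ET\ge\frac12\tr\Sigma\cdot ET$, that is, $ET\le t_0r/(r-4)$. Finally $\kappa_i\le ET$, because $a_i$ decreases in $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
Up to a diagonal rescaling, $S_\epsilon$ equals
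\[
W_\epsilon=E\,\frac{(Y,F)(Y,F)^\top}{\|Y\|^2+\epsilon^2\|F\|^2}.
\]
Its $YY$ block tends to $S_Y$. Its $YF$ block is bounded in norm by $E(\|F\|/\|Y\|)$, which is finite because $Y$ is two-dimensional.

In the $FF$ block, the region $\|Y\|>1$ contributes $O(1)$. For $\|y\|\le1$, the joint density $q$ satisfies $|q(y,f)-q(0,f)|\le C\|y\|e^{-c\|f\|^2}$. Replacing $q(y,f)$ by $q(0,f)$ therefore changes the block by $O(1)$. Integrating over $\|y\|\le1$ shows that the block equals
\[
\pi\int ff^\top q(0,f)\log\bigl(1+\epsilon^{-2}\|f\|^{-2}\bigr)df+O(1)
=2\pi q_Y(0)\log(1/\epsilon)\cov(F\mid Y)+O(1),
\]
where $q_Y$ is the density of $Y$. Now divide the $F$ rows and columns by $\{2\pi q_Y(0)\log(1/\epsilon)\}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{total}]
The eigenvalues of $\Sigma^{-1}\Phi$ are $1-d_i$. Lemmas \ref{rep} and \ref{pert} give
\[
\sum_k|\tilde\rho_k-\rho_k|\le\sum_i\frac{d_i}{2-d_i}<\sum_id_i=2 .
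\]

For the second bound, compare $\Phi^{-1}$ with $A=\Sigma^{-1}+\kappa_1I$. The eigenvalues of $A^{-1}\Phi^{-1}$ are $c_i=(1+\kappa_i\lambda_i)/(1+\kappa_1\lambda_i)$. By Lemma \ref{rep}, $c_1=1$ and $1\le c_i<1/(1-d_i)$. Using \eqref{ridge} and then Lemma \ref{pert},
\[
\sum_k(\tilde\rho_k-\rho_k)_+\le\sum_k|\rho_k(\Phi^{-1})-\rho_k(A)|
<\sum_{i\ge2}\frac{d_i}{2-d_i}\le\frac{\sum_{i\ge2}d_i}{2-d_1}=1 .
\]

Examples 1 and 2 show that both constants are sharp. When $p_1=p_2$, the two diagonal blocks in each example have equal traces. Every symmetric matrix is orthogonally similar to one with constant diagonal. A rotation within each block and a common rescaling therefore give $\Sigma$ unit diagonal, and they change neither $\rho_k$ nor $\tilde\rho_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{major}]
We use two published facts, valid for every unitarily invariant norm $|||\cdot|||$. First, if $P\succeq0$ has diagonal entries at most one, then $|||P\circ H|||\le|||H|||$, where $\circ$ is the entrywise product (Ando et al., 1987). Second, every smooth path $B_s$ of positive definite matrices satisfies
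\[
|||\log(B_0^{-1/2}B_1B_0^{-1/2})|||\le\int_0^1|||B_s^{-1/2}\dot B_sB_s^{-1/2}|||\,ds
\]
(Bhatia, 2003). Comparing path lengths under a matrix function is a familiar device; see Hiai and Petz (2009).

Let $L=\log(\Sigma^{-1/2}J\Sigma J\Sigma^{-1/2})$ and $A_s=\Sigma^{1/2}e^{sL}\Sigma^{1/2}$. The symmetric matrix $H_s=A_s^{-1/2}\dot A_sA_s^{-1/2}$ has the same eigenvalues as $L$. Keep the law of $T$ fixed and put $B_s=E(A_s^{-1}+TI)^{-1}$. Then $B_0=\Phi$ and $B_1=J\Phi J$. Differentiation gives
\[
B_s^{-1/2}\dot B_sB_s^{-1/2}=E(V_sH_sV_s),\qquad
V_s=(I+TA_s)^{-1}\{E(I+TA_s)^{-1}\}^{-1/2}.
\]
In an eigenbasis of $A_s$ the matrix $V_s$ is diagonal, and $EV_s^2\preceq I$. So $E(V_sH_sV_s)=P\circ H_s$ with $P$ as in the first fact. The two facts now yield
\[
|||\log(\Phi^{-1/2}J\Phi J\Phi^{-1/2})|||\le|||L||| .
\]
Take the norm to be the sum of the $2j$ largest singular values. By \eqref{pencil}, the two sides are $4\sum_{k\le j}\tilde z_k$ and $4\sum_{k\le j}z_k$.
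\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first make the problem linear. For positive definite $A$, put $N=A^{-1/2}JA^{1/2}$ and $H(A)=(N-N^\top)/2$. Since $N^2=I$,
\[
4H(A)^\top H(A)=NN^\top+(NN^\top)^{-1}-2I .
\]
The matrix $NN^\top$ is similar to $A^{-1}JAJ$. By \eqref{pencil}, the singular values of $H(A)$ are the numbers $\theta_k^{1/2}(A)$, each taken twice, together with zeros.

Write $H=H(\Sigma)$ and $\tilde H=H(\Phi)$ in an eigenbasis of $\Sigma$. Then $H_{il}=J_{il}(\lambda_l-\lambda_i)/\{2(\lambda_i\lambda_l)^{1/2}\}$, and $\tilde H_{il}$ is the same expression with each $\lambda_i$ replaced by $\lambda_i\bar a_i$. Since $\lambda_l\bar a_l-\lambda_i\bar a_i=(\lambda_l-\lambda_i)E(a_ia_l)$,
\begin{equation}\label{schur}
\tilde H=M\circ H,\qquad M_{il}=(\bar a_i\bar a_l)^{1/2}(1+C_{il}),\qquad
C_{il}=\frac{\cov(a_i,a_l)}{\bar a_i\bar a_l}.
\end{equation}
The matrix $C$ is positive semidefinite with diagonal $v_i$. Its entries are nonnegative because every $a_i$ decreases in $T$.

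The entrywise powers $C^{\circ n}$ are Gram matrices. The Cauchy--Schwarz inequality therefore gives, for any matrix $U$,
\begin{equation}\label{gram}
|y^\top(C^{\circ n}\circ U)x|\le\|U\|\Bigl(\sum_iv_i^ny_i^2\Bigr)^{1/2}\Bigl(\sum_iv_i^nx_i^2\Bigr)^{1/2},
\end{equation}
where $\|U\|$ is the operator norm.

(i) Let $H'$ be the submatrix of $H$ on the indices $i,l\ge j$. Deleting $j-1$ rows and $j-1$ columns leaves an operator norm at least equal to the $(2j-1)$th singular value. So $\|H'\|\ge\theta_j^{1/2}$.

On these indices, Lemma \ref{mom}(a) gives $\bar a_i\ge1-2/j$ and $v_i\le v=4/(j^2-4)<1$. Expand $(1+C_{il})^{-1}$ in a geometric series and apply \eqref{schur} and \eqref{gram}. This gives
\[
\|H'\|\le\frac j{j-2}\cdot\frac{\|\tilde H\|}{1-v}=\frac{j(j+2)}{j^2-8}\,\tilde\theta_1^{1/2}.
\]

(ii) The transformations do not change the $\theta_k$. If the rank is at least three, part (i) gives $\tilde\theta_1\ge\theta_3/225>0$ for all $B_1,B_2$. If the rank is at most two, use Example 1.

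(iii) Since $H\ne0$ and $M_{il}>0$, we have $\tilde\theta_1>0$. The contraction $\tilde\theta_1^{-1/2}\tilde H$ is the upper left corner of an orthogonal matrix $U$ of order $2p$ (Halmos, 1950). For $i>p$ set $a_i=1$, so that $d_i=v_i=0$, and extend $M$ and $C$ accordingly. Define $G_{il}=U_{il}/M_{il}$. The upper left corner of $G$ is $\tilde\theta_1^{-1/2}H$. We prove two properties of $G$.

\emph{Every singular value of $G$ is at least one.} Let $Q=\diag(\bar a_i^{1/2})$. Then
\[
QGQ=U+\sum_{n\ge1}(-1)^nC^{\circ n}\circ U .
\]
Take $x\ne0$ and $y=Ux$. By \eqref{gram} and Lemma \ref{mom}(b),
\[
y^\top QGQx\ge\frac12\sum_i\Bigl(1-\frac{v_i}{1-v_i}\Bigr)(x_i^2+y_i^2)
\ge\frac{\|Qx\|^2+\|Qy\|^2}2\ge\|Qx\|\,\|Qy\| .
\]
The left side is at most $\|Qy\|\,\|GQx\|$. Hence $\|GQx\|\ge\|Qx\|$, as claimed.

\emph{We have $\|G^{-1}\|_F^2\ge2p-4$.} Let $s_{il}=1-d_i-d_l$. Lemma \ref{mom}(a) gives $d_i\le2/5$, so
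\[
0\le s_{il}\le\bar a_i\bar a_l\le M_{il}^2 .
\]
The arrays $(G^{-1})_{li}G_{il}$ and $U_{il}^2$ both have all row and column sums equal to one. Since $\sum_id_i=2$,
\[
\sum_{i,l}(G^{-1})_{li}\,s_{il}G_{il}=2p-4,\qquad
\sum_{i,l}s_{il}^2G_{il}^2\le\sum_{i,l}s_{il}U_{il}^2=2p-4 .
\]
The claim follows from the Cauchy--Schwarz inequality.

Let $\sigma_1\ge\dots\ge\sigma_{2p}$ be the singular values of $G$. By the two properties, the numbers $1-\sigma_k^{-2}$ are nonnegative and sum to at most $4$. Singular values of a submatrix are no larger than those of the full matrix, so $\sigma_{2k-1}^2\ge\sigma_{2k}^2\ge\theta_k/\tilde\theta_1$. Therefore
\[
2\sum_{k\le j}\bigl(1-\tilde\theta_1/\theta_k\bigr)\le4,
\]
which is the assertion. Sharpness is shown in Example 3(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
By Lemma \ref{mom}(a), $(1-2/r)\Sigma\preceq\Phi\preceq\Sigma$. The second bound in Lemma \ref{pert} then gives $|\tilde\rho_k-\rho_k|\le1/(r-1)$. The same matrix inequalities hold after compression by $\diag(w_1,w_2)$, which proves the remark following the theorem. The inequality $\rho_k^\circ\le\rho_k$ is \eqref{ridge}.

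\emph{The effect of the ridge.} Let $\Omega_t=\Sigma^{-1}+tI$ and $f(t)=\sum_k\rho_k(\Omega_t)$. This function is locally Lipschitz, being the nuclear norm of a smooth matrix function. Fix $t\ge0$ and write $\varrho_k=\rho_k(\Omega_t)$. Choose an invertible $W=\diag(W_1,W_2)$ with
\[
W^\top\Omega_tW=\begin{pmatrix}I&P\\P^\top&I\end{pmatrix},
\]
where $P$ is rectangular diagonal with entries $\varrho_k$. Let $\ell_k$ be the sum of the squared norms of the $k$th columns of $W_1$ and $W_2$. Since $W^\top W$ is block diagonal,
\[
\tr\Sigma\ge\tr\Omega_t^{-1}
=\tr\{W_1^\top W_1(I-PP^\top)^{-1}\}+\tr\{W_2^\top W_2(I-P^\top P)^{-1}\}
\ge\sum_k\frac{\ell_k}{1-\varrho_k^2}.
\]

For $\delta>0$, the value $f(t+\delta)$ is the nuclear norm of $(I+\delta W_1^\top W_1)^{-1/2}P(I+\delta W_2^\top W_2)^{-1/2}$. It is at least the sum of the diagonal entries of this matrix, so
\[
f(t+\delta)\ge f(t)-\frac\delta2\sum_k\varrho_k\ell_k+O(\delta^2).
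\]
Because $\varrho(1-\varrho^2)\le2/(3\sqrt3)$ on $[0,1]$, we obtain $f'(t)\ge-\tr\Sigma/(3\sqrt3)$ almost everywhere. Integrating over $[0,t_0]$, where $t_0=2/\tr\Sigma$, gives $\sum_k(\rho_k-\rho_k^\circ)\le2/(3\sqrt3)$.

\emph{The remainder.} The eigenvalues of $\Omega_{t_0}^{-1}\Phi^{-1}$ are $c_i=(1+\kappa_i\lambda_i)/(1+t_0\lambda_i)$. Lemma \ref{mom}(c) gives $|\kappa_i-t_0|\le4t_0/(r-4)$, so
\[
\sum_i\frac{|c_i-1|}{c_i+1}\le\frac12\sum_i\lambda_i|\kappa_i-t_0|\le\frac4{r-4}.
\]
Since $\lambda_1t_0=2/r$, the same lemma gives
\[
-\frac4{r(r+2)}\le\log c_i\le\frac8{r(r-4)}.
\]
Lemma \ref{pert} now gives both bounds on $\tilde\rho_k-\rho_k^\circ$. The three consequences follow from these and $\rho_k^\circ\le\rho_k$.

Example 3(b) shows that $2/(3\sqrt3)$ is sharp. The sharpness of the two orders is proved after Theorem \ref{rank}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
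We have $(\Sigma^{-1}+tI)^{-1}=t^{-1}\{I-(I+t\Sigma)^{-1}\}$. By block inversion, its off-diagonal block is
\[
\omega(t)\,(I+t\Sigma_1)^{-1}\alpha\beta^\top(I+t\Sigma_2)^{-1},\qquad
\omega(t)=\frac{\det(I+t\Sigma_1)\det(I+t\Sigma_2)}{\det(I+t\Sigma)},
\]
where $\omega$ is bounded and at least one.

Write $\alpha=\sum_{i\le n_1}\alpha_i$ as a sum of nonzero eigenvectors of $\Sigma_1$ with distinct eigenvalues $x_i$. Write $\beta=\sum_{l\le n_2}\beta_l$ in the same way, with distinct eigenvalues $y_l$ of $\Sigma_2$. Then
\[
\Phi_{12}=\sum_{i,l}K_{il}\,\alpha_i\beta_l^\top,\qquad
K_{il}=E\,\frac{\omega(T)}{(1+Tx_i)(1+Ty_l)},
\]
so $\Phi_{12}$ has the same rank as $K$.

Let $n=\min(n_1,n_2)$, and let $T_1,\dots,T_n$ be independent copies of $T$. We apply Andr\'eief's identity and Cauchy's determinant formula, as in the theory of total positivity (Karlin, 1968). The leading $n\times n$ minor of $K$ equals
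\begin{equation}\label{minor}
\frac1{n!}\prod_{i<l\le n}(x_i-x_l)(y_i-y_l)\;
E\,\frac{\prod_{h<h'}(T_h-T_{h'})^2\,\prod_h\omega(T_h)}{\prod_{h,i\le n}(1+T_hx_i)(1+T_hy_i)} .
\end{equation}
This is nonzero, so the rank is $n$.
\end{proof}

\begin{proof}[Sharpness of the orders in Theorem \ref{high}]
Fix a $4\times4$ matrix $\Sigma_0$ as in Theorem \ref{rank} with $n_1=n_2=2$. Let $\Sigma$ be the direct sum of $N$ copies of $\Sigma_0$, each contributing two coordinates to each block. Then $r$ is proportional to $N$, and $\rho_k=0$ for $k>N$.

The matrix $\Phi$ is the direct sum of $N$ copies of $\Phi_0=E(\Sigma_0^{-1}+TI)^{-1}$, where $T$ has density proportional to $\det(I+t\Sigma_0)^{-N/2}$. By dominated convergence, $NT$ converges in law to an exponential variable. Formula \eqref{minor} with $n=2$ and Fatou's lemma show that the off-diagonal block of $\Phi_0$ has determinant at least $cN^{-2}$ in absolute value. Here $c>0$ depends only on $\Sigma_0$.

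Since $\Phi_0\preceq\Sigma_0$, it follows that $\rho_2(\Phi_0)\ge\rho_1(\Phi_0)\rho_2(\Phi_0)\ge c'N^{-2}$. Thus $\tilde\rho_k-\rho_k\ge c'N^{-2}$ for all $N<k\le2N$, and the total increase is at least $c'N^{-1}$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Ando, T., Horn, R. A. and Johnson, C. R. (1987). The singular values of a Hadamard product: a basic inequality. \emph{Linear and Multilinear Algebra} 21, 345--365.

Bhatia, R. (2003). On the exponential metric increasing property. \emph{Linear Algebra and its Applications} 375, 211--220.

Drury, S. W. (2002). The canonical correlations of a $2\times2$ block matrix with given eigenvalues. \emph{Linear Algebra and its Applications} 354, 103--117.

D\"umbgen, L. (1998). Perturbation inequalities and confidence sets for functions of a scatter matrix. \emph{Journal of Multivariate Analysis} 65, 19--35.

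D\"urre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statistics \& Probability Letters} 111, 80--85.

D\"urre, A., Vogel, D. and Fried, R. (2015). Spatial sign correlation. \emph{Journal of Multivariate Analysis} 135, 89--105.

Eaton, M. L. (1976). A maximization problem and its application to canonical correlation. \emph{Journal of Multivariate Analysis} 6, 422--425.

Elmerraji, J., Spall, J. C. and D\'iaz, M. (2026). High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation. arXiv:2610.02633.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Halmos, P. R. (1950). Normal dilations and extensions of operators. \emph{Summa Brasiliensis Mathematicae} 2, 125--134.

Hiai, F. and Petz, D. (2009). Riemannian metrics on positive definite matrices related to means. \emph{Linear Algebra and its Applications} 430, 3105--3130.

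Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} 28, 321--377.

Jewell, N. P. and Bloomfield, P. (1983). Canonical correlations of past and future for time series: definitions and theory. \emph{Annals of Statistics} 11, 837--847.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Li, W., Wang, Q., Yao, J. and Zhou, W. (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. \emph{Bernoulli} 28, 606--637.

Qian, C., Liu, Y. and Feng, L. (2025). High dimensional sparse canonical correlation analysis for elliptical symmetric distributions. arXiv:2504.13018.

Taskinen, S., Croux, C., Kankainen, A., Ollila, E. and Oja, H. (2006). Influence functions and efficiencies of the canonical correlation and vector estimates based on scatter and shape matrices. \emph{Journal of Multivariate Analysis} 97, 359--384.

Visuri, S., Koivunen, V. and Oja, H. (2000). Sign and rank covariance matrices. \emph{Journal of Statistical Planning and Inference} 91, 557--575.

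\endgroup
\end{document}
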